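# A Direct Proof of the Critical-Point Classification for Binary Restricted Boltzmann Machines of Hidden Degree at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferudun classified the finite critical points of the exact log likelihood of a binary restricted Boltzmann machine with free real parameters and hidden degrees at most two. The theorem characterizes these points, gives their Hessian inertia, and shows that each is a global maximum or a strict saddle. We give a shorter proof of the whole theorem in the original weights and biases. It rests on one observation: modulo constants, the first derivatives of the unnormalized log probability span the same space as the node monomials and the active pair monomials. This span determines both the critical equations and the inertia, and Jensen's inequality gives global optimality. No interaction coefficient is computed, and no nonlinear change of coordinates is made.

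## 1 Model and scope

Consider a restricted Boltzmann machine with visible units $V=\{1,\dots,n\}$, $n\ge1$, and finitely many hidden units, all with states in $\{0,1\}$. Hidden unit $j$ has neighborhood $N_j\subseteq V$ and degree $|N_j|$. The parameter $\theta=(b,c,w)$ consists of the visible biases $b_i$, the hidden biases $c_j$ and the weights $w_{ij}$ for $i\in N_j$. It ranges over all of $\mathbb R^P$.

Write $s(t)=\log(1+e^t)$ and $\sigma=s'$, so that $\sigma'>0$. Summing out the hidden states gives the visible law $p_\theta\propto e^{f_\theta}$ on $\{0,1\}^n$, where

$$
f_\theta(x)=b\cdot x+\sum_j s(z_j(x)),\qquad z_j(x)=c_j+\sum_{i\in N_j}w_{ij}x_i .
$$

The data are any probability law $\hat p$ on $\{0,1\}^n$, possibly with zero cells. The log likelihood is

$$
\ell(\theta)=\mathbb E_{\hat p}\log p_\theta=\mathbb E_{\hat p}f_\theta-\log\sum_x e^{f_\theta(x)}. \tag{1}
$$

The inertia $(n_+,n_-,n_0)$ counts positive, negative and zero eigenvalues. A critical point is a *strict saddle* when its Hessian has $n_+>0$ and $n_->0$.

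Motivated by Problem 5.2 of the AIM list [1], Ferudun [3, Theorem 3.1] classified the critical points of $\ell$ when all hidden degrees are at most two. That proof, the only earlier one we know, factors the model through the natural parameters of a pairwise exponential family and analyzes the singularities of the resulting map. Sections 2 and 3 prove the same theorem without this map. Repeated neighborhoods, visible cycles and hidden units of degree zero or one are all allowed. Section 4 compares the two proofs.

The statement, the notion of an active pair and the indefinite two-variable blocks in the Hessian are due to [3]. The derivative formulas (5) below are standard; see [7, Section 3.2.5] for Hessians of Boltzmann machines with hidden units. The second formula is also equation (10) of [3], where it serves only for the examples of degree three and four. Spans of first derivatives are the usual tool for computing the dimension of such models, as in Montúfar and Morton [6]. That moment matching maximizes a log-linear likelihood is classical; see, for instance, [2]. Related ideas appear in the study of redundant hidden units by Fukumizu and Amari [4] and in the general theory of parametrized landscapes of Levin, Kileel and Boumal [5]. The proof below assumes no result from these papers.

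## 2 The span of the first derivatives

In Sections 2 and 3, $|N_j|\le2$ for all $j$. Let $E$ be the set of pairs that occur as neighborhoods. For $e=\{i,k\}\in E$ put

$$
H_e=\{j:N_j=e\},\qquad r_e=|H_e|\ge1,\qquad x_e=x_ix_k .
$$

For $A\subseteq E$ define a space of functions on the cube by

$$
L_A=\operatorname{span}\{1,\ x_i\ (i\in V),\ x_e\ (e\in A)\}.
$$

The squarefree monomials in any set of binary variables form a basis for the functions of those variables. Hence $\dim L_A=1+n+|A|$, and $L_A$ contains every function of one coordinate and every function of a pair of coordinates in $A$. In particular, $f_\theta\in L_E$ for every $\theta$.

Fix $\theta$. A pair $e\in E$ is *active* if some unit in $H_e$ has a nonzero weight. Let $\mathcal A$ be the set of active pairs, and let $S=\bigcup_{e\in E\setminus\mathcal A}H_e$ be the set of units on inactive pairs. By these definitions,

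$$
\begin{aligned}
&j\notin S:&&\text{every function of }(x_i)_{i\in N_j}\text{ lies in }L_{\mathcal A};\\
&j\in S:&&z_j\text{ is the constant }c_j .
\end{aligned} \tag{2}
$$

Given a direction $\dot\theta=(\dot b,\dot c,\dot w)\in\mathbb R^P$, dots denote derivatives at $t=0$ along the line $\theta+t\dot\theta$. Thus $\dot z_j=\dot c_j+\sum_{i\in N_j}\dot w_{ij}x_i$, and

$$
\dot f=\dot b\cdot x+\sum_j\sigma(z_j)\,\dot z_j,\qquad
\ddot f=\sum_j\sigma'(z_j)\,\dot z_j^{\,2}. \tag{3}
$$

**Lemma 2.1.** *Every direction has $\dot f\in L_{\mathcal A}$. Conversely, every element of $L_{\mathcal A}$ equals $\dot f$, up to an additive constant, for some direction that moves no weight of a unit in $S$.*

*Proof.* By (2), the term $\sigma(z_j)\dot z_j$ lies in $L_{\mathcal A}$ when $j\notin S$ and is affine in $x$ when $j\in S$. This proves the first claim.

Since $\dot f$ is linear in $\dot\theta$, for the converse it suffices to produce each $x_i$ and each active $x_e$. Moving $b_i$ alone gives $\dot f=x_i$. If $e$ is active, choose $j\in H_e$ and label $e=\{i,k\}$ so that $w_{kj}\ne0$. Moving the other weight $w_{ij}$ alone gives

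$$
\dot f=x_i\,\sigma(z_j)=\sigma(a)\,x_i+\bigl[\sigma(a+w_{kj})-\sigma(a)\bigr]\,x_e,
\qquad a=c_j+w_{ij}.
$$

The bracket is nonzero because $\sigma'>0$, so a combination of these two moves gives $x_e$. $\square$

## 3 Classification of the critical points

Write $p=p_\theta$. For a function $\varphi$ on the cube put

$$
D\varphi=\mathbb E_{\hat p}\varphi-\mathbb E_p\varphi .
$$

Then $D1=0$. The numbers $g_i=Dx_i$ and $g_e=Dx_e$ are the node and pair scores of [3].

**Theorem 3.1** (Ferudun [3]). *Suppose that all hidden degrees are at most two, and let $\theta\in\mathbb R^P$.*

1. *The point $\theta$ is critical for $\ell$ exactly when $g_i=0$ for all $i\in V$ and $g_e=0$ for all $e\in\mathcal A$.*
2. *If $\theta$ is critical, let $B=\{e\in E\setminus\mathcal A:g_e\neq0\}$ and $R=\sum_{e\in B}r_e$. Then $\nabla^2\ell(\theta)$ has inertia*
$$
\bigl(R,\ \ n+|\mathcal A|+R,\ \ P-n-|\mathcal A|-2R\bigr). \tag{4}
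$$
3. *A critical point is a global maximum if $R=0$ and a strict saddle if $R>0$. In particular, all local maxima of $\ell$ in $\mathbb R^P$ are global. There are no local minima in $\mathbb R^P$.*

*Proof.* Differentiating (1) along a line gives

$$
\dot\ell=D\dot f,\qquad \ddot\ell=D\ddot f-\operatorname{Var}_p(\dot f). \tag{5}
$$

*Criticality.* By (5) and Lemma 2.1, $\theta$ is critical if and only if $D$ vanishes on $L_{\mathcal A}$. This is assertion 1.

*Inertia.* Let $\theta$ be critical, and apply $D$ to the terms of $\ddot f$ in (3). By (2), the terms with $j\notin S$ lie in $L_{\mathcal A}$ and give zero. For $j\in S$ with $N_j=e=\{i,k\}$, the term is $\sigma'(c_j)\dot z_j^{\,2}$. Since $x_i^2=x_i$ and $x_k^2=x_k$, this equals $2\sigma'(c_j)\dot w_{ij}\dot w_{kj}\,x_e$ plus an affine function. Therefore

$$
\ddot\ell=-\operatorname{Var}_p(\dot f)+\sum_{e=\{i,k\}\in B}\ \sum_{j\in H_e}2g_e\,\sigma'(c_j)\,\dot w_{ij}\dot w_{kj}. \tag{6}
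$$

Regard the right side as a quadratic form on $(L_{\mathcal A}/\mathbb R1)\oplus\mathbb R^{2R}$, whose variables are $\dot f$ modulo constants and the $2R$ displayed components of $\dot w$. Since $p>0$, the first term is negative definite on $L_{\mathcal A}/\mathbb R1$, which has dimension $n+|\mathcal A|$. Each of the $R$ products has a nonzero coefficient and its own two variables, so it adds one positive and one negative square.

The linear map from $\dot\theta$ to these variables is onto: prescribe the $2R$ components first, then use Lemma 2.1 to adjust $\dot f$ without changing them. The Hessian therefore has the same numbers of positive and negative squares, and the remaining dimensions are null. This is (4).

*Extrema.* By (4), a critical point has $n_-\ge n\ge1$, so it is not a local minimum. If $R>0$, it is a strict saddle and hence not a local maximum. If $R=0$, then $D$ vanishes on all of $L_E$. For any $\theta'\in\mathbb R^P$ the function $\varphi=f_{\theta'}-f_\theta$ lies in $L_E$, so (1) and Jensen's inequality give

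$$
\ell(\theta')-\ell(\theta)=\mathbb E_{\hat p}\varphi-\log\mathbb E_p e^{\varphi}\le D\varphi=0 .
$$

Thus $\theta$ is a global maximum. As local extrema are critical, assertion 3 follows. $\square$

## 4 Comparison and consequences

The proof in [3] uses four steps that are absent here.

1. It expands each softplus term to extract an interaction coefficient $J(c,u,v)$, finds where $dJ$ vanishes, and computes the Hessian of $J$ there. We never compute these coefficients. Their only trace is the membership $f_\theta\in L_E$.
2. It absorbs the unary terms into the visible biases by a nonlinear diffeomorphism, and later transports the Hessian back. We differentiate along straight lines in the given parameters, and $D$ annihilates the unary terms at a critical point.
3. It factors the likelihood through the pair map, computes the rank of that map, and applies the second-order chain rule to the composition. Here Lemma 2.1 alone supplies the critical equations, the rank of the variance term and its independence from the indefinite terms.
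4. It obtains global optimality from concavity in the natural parameters of an auxiliary exponential family. We compare two parameter points directly.

The two proofs share the use of the strict monotonicity of $\sigma$ and the final count of indefinite blocks.

The arguments for assertions 1 and 2 rest on the dichotomy (2), so they also apply at some points of models with larger degrees.

**Corollary 4.1.** *Allow arbitrary hidden degrees, and let $\theta\in\mathbb R^P$ be a point at which every unit of degree at least three has all weights zero. Define $E$ and $\mathcal A$ from the units of degree two, and enlarge $S$ by the units of degree at least three. Then assertion 1 of Theorem 3.1 holds at $\theta$. If $\theta$ is critical and $G_j=(D(x_ix_k))_{i,k\in N_j}$, its Hessian satisfies*

$$
n_+=\sum_{j\in S}n_+(G_j),\qquad n_-=n+|\mathcal A|+\sum_{j\in S}n_-(G_j).
$$

*Proof.* Property (2) still holds, and with it Lemma 2.1 and the criticality argument. For $j\in S$, the square $\dot z_j^{\,2}$ differs from $\sum_{i,k\in N_j}\dot w_{ij}\dot w_{kj}x_ix_k$ by an affine function. With $\dot w_j=(\dot w_{ij})_{i\in N_j}$, equation (6) becomes

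$$
\ddot\ell=-\operatorname{Var}_p(\dot f)+\sum_{j\in S}\sigma'(c_j)\,\dot w_j^{\top}G_j\dot w_j .
$$

By Lemma 2.1, the class of $\dot f$ in $L_{\mathcal A}/\mathbb R1$ and the vectors $\dot w_j$, $j\in S$, can be prescribed independently. The numbers of positive and negative squares therefore add. $\square$

In the parity examples of [3, Sections 6 and 7], the single hidden unit has zero weights, and the data match the model through degree two. Hence $G_j=0$, and the corollary recovers the inertias $(0,3,4)$ and $(0,4,5)$ found there. The Jensen step does not extend to these models, because $f_{\theta'}$ need not lie in $L_E$. Indeed, those examples show that assertion 3 fails without the degree bound.

The other results of [3], on finite attainment, maximizing fibers and the higher-order behavior of the parity examples, are separate from Theorem 3.1 and are not reproved here.
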